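# Ideal Formulations for Unions of Polytopes without the Minkowski Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard ideal mixed integer programming formulation for a union of polytopes that avoids continuous auxiliary variables is the Cayley embedding. It has an inequality for every facet of the Minkowski sum of the polytopes. We show that in fixed dimension a better encoding cannot remove this cost in the worst case, but that redundancy can replace it by a cost that depends on the convex hull. Fix \(d\), and consider polytopes in \(\mathbb R^d\) that split into \(N\) simplices in total and whose union has a convex hull with \(\nu\) vertices. If each polytope receives a single code, then for \(d\ge3\) the worst-case size of the best formulation is \(\Theta(N^{d-1})\), even when the hull is a simplex. In contrast, every such union has a redundant ideal formulation with \(O(N\nu^{\lfloor d/2\rfloor+2\sqrt d+7})\) inequalities, \(\log_2N+O(\nu)\) general integer variables and no continuous auxiliary variables. Some unions require \(\Omega(N^{\lfloor d/2\rfloor})\) inequalities in every such formulation, so the optimal worst-case exponent is \(d/2+O(\sqrt d)\). With only 0-1 variables we obtain size \(N(\nu\log N)^{O(1)}\), where the exponent depends on \(d\). As an application, the truncated epigraph of a concave piecewise linear function with \(n\) pieces on a box of fixed dimension has an ideal non-extended formulation with \(O(n)\) inequalities and \(\log_2n+O(1)\) general integer variables. Both counts are optimal up to the implied constants.

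*Key words:* mixed integer programming; disjunctive constraints; ideal formulations; Cayley embedding; Minkowski sums

## 1. Introduction

A basic task in mixed integer programming (MIP) is to model a disjunctive constraint

\[
x\in S:=\bigcup_{i=1}^nP^i, \tag{1}
\]

where \(\mathcal P=\{P^i\}_{i=1}^n\) is a family of non-empty polytopes in \(\mathbb R^d\). The strongest models are the *ideal* ones, whose linear programming relaxation is the convex hull of their feasible points. Balas [1] and Jeroslow and Lowe [11] gave small ideal formulations that use continuous copies of \(x\). A formulation whose only auxiliary variables are integer is called *non-extended*. Ideal formulations of this kind are much less understood.

Vielma [16] described them geometrically. One gives each \(P^i\) a distinct code \(h^i\in\{0,1\}^k\) and takes

\[
Q(\mathcal P,H):=\operatorname{conv}\Big(\bigcup_{i=1}^nP^i\times\{h^i\}\Big). \tag{2}
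\]

For the unary encoding \(h^i=e^i\) this is the Cayley embedding. It has a facet for every facet of \(P^1+\dots+P^n\) [9, 15], so it can be large even when \(\operatorname{conv}(S)\) is a simplex.

Section 2.2 of [16] proposes other encodings as a way to keep the Minkowski sum out of the formulation. It also raises the question of how the smallest formulation relates to the convex hull. Sections 6 and 7 of [16] observe that adding redundant polytopes to \(\mathcal P\) can reduce the size, and ask why. The positive results there, like those in [10, 18], concern faces of a common simplex. To apply them to a general union one must introduce a continuous multiplier for every vertex.

We address these questions for arbitrary unions of polytopes in fixed dimension, in the original space. Suppose the \(P^i\) split into \(N\) simplices in total and \(\operatorname{conv}(S)\) has \(\nu\) vertices. Our contributions are the following.

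1. **Encodings alone cannot avoid the Minkowski sum:** For \(d\ge3\), the worst-case size of the best formulation with one code per polytope is \(\Theta(N^{d-1})\), the same as for the Cayley embedding (Proposition 1 and Theorem 1). This holds for 0-1 and general integer codes, even if \(\nu=d+1\).

2. **Redundancy replaces the Minkowski sum by the convex hull:** With redundancy and general integer codes, every union has an ideal non-extended formulation of size \(O(N\nu^{\lfloor d/2\rfloor+2\sqrt d+7})\) (Theorem 3). This is linear in \(N\) when \(\nu\) is bounded. It is always \(O(N^{\lfloor d/2\rfloor+2\sqrt d+8})\), which improves the exponent \(d-1\) for \(d\ge45\). Theorem 2 gives a lower bound of \(\Omega(N^{\lfloor d/2\rfloor})\). Hence the optimal exponent is asymptotically that of the upper bound theorem [14].

3. **Near-linear size with 0-1 variables for simple hulls:** With 0-1 codes, as in [16], redundancy gives size \(N(\nu\log N)^{O(1)}\), with an exponent that depends on \(d\) (Theorem 4). On the instances of Theorem 1 this lowers the size from \(\Theta(N^{d-1})\) to \(N^{1+o(1)}\).

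After splitting the polytopes, we only add copies of vertices of \(\operatorname{conv}(S)\). These contribute nothing to the union. However, their codes surround the midpoints between other codes, and this stops Minkowski sums of the original polytopes from creating facets.

Several ingredients have precedents. General integer codes are used by Huchette and Vielma [10]. Hrubeš and Talebanfard [8] and Kwok, Lau and Tung [12] use additional 0-1 points to isolate or separate vertices of a 0-1 polytope. Our hierarchy of samples follows Clarkson [3] and Haussler and Welzl [7]. The parity argument is the midpoint argument of [13]. The unary embedding is studied further in [15, 17], and [4] proves that small ideal formulations can need \(\Omega(d)\) auxiliary variables when \(d\) grows. We are not aware of an earlier general construction of ideal non-extended formulations that improves the exponent \(d-1\) in fixed dimension.

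We use the following notation. We write \([n]=\{1,\dots,n\}\), and \(e^u\) and \(\mathbf 1\) for the unit and all-ones vectors. For a polytope \(X\) and a vector \(b\), let \(\sigma_X(b)=\max_{y\in X}b\cdot y\) and let \(X^b\) be the face where this maximum is attained. The *size* of a polyhedron is its number of facets. Logarithms are in base two. The dimension \(d\) is fixed, and constants in bounds involving \(N\), \(n\) or \(\nu\) may depend on it.

Section 2 defines the complexity measures and Section 3 proves the lower bounds. Section 4 gives the main construction and Section 5 treats 0-1 codes. Section 6 applies the results to piecewise linear functions, and Section 7 collects the bounds and some open questions.

## 2. Formulations and complexity

**Definition 1 (Formulation).** A polyhedron \(Q\subseteq\mathbb R^d\times\mathbb R^k\) is a *non-extended formulation* of \(S\) if \(\operatorname{proj}_x(Q\cap(\mathbb R^d\times\mathbb Z^k))=S\). It is *sharp* if \(\operatorname{proj}_x(Q)=\operatorname{conv}(S)\). It is *ideal* if \(Q=\operatorname{conv}(Q\cap(\mathbb R^d\times\mathbb Z^k))\). Its *fibers* are the sets \(\{x:(x,y)\in Q\}\) for \(y\in\mathbb Z^k\).

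Ideal formulations are sharp. A bounded formulation is ideal exactly when \(y\) is integral at all of its vertices.

**Definition 2 (Embedding complexities).** Let \(H=\{h^i\}_{i=1}^n\subseteq\mathbb Z^k\) consist of distinct codes. We call (2) an *embedding formulation* of \(\mathcal P\) if its points with integral \(y\) are exactly those of \(\bigcup_iP^i\times\{h^i\}\). This is automatic for 0-1 codes. A *redundant embedding formulation* of \(\mathcal P\) is an embedding formulation of any finite family with the same union, with repetitions allowed.

For 0-1 codes, let \(\operatorname{mc}(\mathcal P)\) and \(\operatorname{rmc}(\mathcal P)\) be the smallest sizes of these two kinds of formulation. Let \(\operatorname{mc}_{\mathbb Z}(\mathcal P)\) and \(\operatorname{rmc}_{\mathbb Z}(\mathcal P)\) be the analogs for integer codes.

All these formulations are ideal and non-extended. The measures \(\operatorname{mc}\) and \(\operatorname{rmc}\) come from [16].

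To measure the input, write each \(P^i\) as a union of simplices of any dimensions, and let \(N\) be the total number of simplices. If each \(P^i\) has a bounded number of vertices, then we can take \(N=O(n)\). Let

\[
C:=\operatorname{conv}(S),\qquad V:=\operatorname{ext}(C),\qquad \nu:=|V|\le(d+1)N .
\]

We assume \(N,\nu\ge2\). Our baseline is the following standard bound (cf. [6, 9]).

**Proposition 1.** *For \(d\ge2\), the unary encoding gives a formulation of size \(O(N^{d-1})\). This formulation has a facet for each facet of \(P^1+\dots+P^n\).*

*Proof.* A facet that misses \(P^i\times\{e^i\}\) is defined by \(y_i\ge0\). Every other facet is defined by \(c\cdot x\le\sum_i\sigma_{P^i}(c)y_i\) for some \(c\). This inequality defines a face of dimension \(n-1+\dim(\sum_iP^i)^c\), so these facets correspond to the facets of the Minkowski sum.

The direction space of a facet of the sum is spanned by at most \(d-1\) edge directions of the \(P^i\), and at most two facets share a direction space. Every edge of a \(P^i\) contains an edge of one of the \(N\) simplices, so there are \(O(N)\) edge directions. □

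## 3. Lower bounds

### 3.1. One code per polytope

The following instances have many directions in which every polygon of the family has an optimal edge. No encoding can keep these edges from spanning facets.

**Theorem 1.** *Let \(d\ge3\). For every positive integer \(M\) there is a family \(\mathcal P\) of \(4^d\) polygons and \(d+1\) points in \(\mathbb R^d\) such that \(N=O(M)\), \(C\) is a simplex, and*

\[
\operatorname{mc}(\mathcal P)\ge\operatorname{mc}_{\mathbb Z}(\mathcal P)\ge M^{d-1}.
\]

*Proof.* For \(i\in[4^d]\) let \(a^i=(1,i,\dots,i^{d-2})\in\mathbb Z^{d-1}\). Any \(d-1\) of these vectors are linearly independent. Let \(B=\max_i a^i\cdot\mathbf 1\) and

\[
P^i=\sum_{s=1}^{BM}\operatorname{conv}\{0,(a^i,-s)\}.
\]

This is a polygon with \(2BM\) vertices. Complete the family with the vertices of a simplex that contains all the polygons. Then \(N=O(M)\).

Let \(Q=Q(\mathcal P,H)\) be an embedding formulation and \(\kappa=\dim H\). We claim that \(\kappa\ge2d\). The affine lattice \(\operatorname{aff}(H)\cap\mathbb Z^k\) has \(2^\kappa\) parity classes. If \(\kappa<2d\), then the codes of two polygons \(P^i,P^j\) have an integral midpoint. Hence \((P^i+P^j)/2\subseteq S\). This set has dimension three, while \(S\) is a finite union of polygons and points. This contradiction proves the claim.

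Fix \(p\in[M]^{d-1}\) and let \(c=(p,1)\). For every polygon, \((P^i)^c\) is an edge with direction \((a^i,-a^i\cdot p)\). Any \(d-1\) of these directions span \(c^\perp\).

The affine functions \(\ell\) on \(\operatorname{aff}(H)\) with \(\ell(h^i)\ge\sigma_{P^i}(c)\) for all members of \(\mathcal P\) form a non-empty pointed polyhedron. Let \(\ell\) be one of its vertices. Equality then holds for \(\kappa+1\ge2d+1\) affinely independent codes. At least \(d\) of these belong to polygons.

The valid inequality \(c\cdot x\le\ell(y)\) therefore defines a face \(F\) of \(Q\) whose projection onto \(y\) has dimension \(\kappa\). The direction space of \(F\) meets \(\mathbb R^d\times\{0\}\) exactly in \(c^\perp\times\{0\}\). Thus \(\dim F=\kappa+d-1\). The face is proper because \(c\cdot x\) is not constant on a polygon, and \(\dim Q\le\kappa+d\). Hence \(F\) is a facet. Different vectors \(p\) give different spaces \(c^\perp\), and so different facets. □

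### 3.2. Arbitrary non-extended formulations

The next bound allows any number of integer variables and any redundancy. It does not follow from the size of \(C\) alone, because projection can increase the number of facets.

**Theorem 2.** *Let \(d\ge2\) and \(q=\lfloor d/2\rfloor\). For every \(N\ge d\) there is a union of \(N\) segments in \(\mathbb R^d\) for which every sharp non-extended formulation has size at least*

\[
\binom Nq\Big/\binom{2q-1}{q}=\Omega(N^{\lfloor d/2\rfloor}).
\]

*Proof.* For odd \(d\) we place the instance in a coordinate hyperplane, so assume \(d=2q\). Let \(\gamma(s)=(s,s^2,\dots,s^d)\). Let \(P^i\) be the segment from \(\gamma(2i-1)\) to \(\gamma(2i)\), and let \(u^i\) be its direction. If \(a\cdot u^i=0\), then the derivative of \(a\cdot\gamma(s)\) has a zero in \((2i-1,2i)\). Hence

\[
\text{a non-zero vector is orthogonal to at most } d-1 \text{ of the } u^i. \tag{3}
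\]

Let \(Q\) be a sharp formulation, described by equations and one inequality per facet. There are countably many fibers, so one of them contains a non-degenerate subsegment of \(P^i\). Thus there are points \((x^i,y^i)\) with \(x^i\in P^i\) and \((x^i\pm\varepsilon u^i,y^i)\in Q\) for small \(\varepsilon>0\). By (3), the equations of \(Q\) do not involve \(x\).

For \(I\subseteq[N]\) with \(|I|=q\), define \(c\ne0\) and \(\delta\) by

\[
\delta-c\cdot\gamma(s)=\prod_{i\in I}(s-2i+1)(s-2i).
\]

The right-hand side is non-negative at all integers. By sharpness, \(c\cdot x\le\delta\) is valid for \(Q\). It is tight at the average \(w\) of the points \((x^i,y^i)\), \(i\in I\).

By linear programming duality, some facet inequality that is tight at \(w\) has a non-zero \(x\)-part. We can move from \(w\) within \(Q\) in both directions \(\pm(u^i,0)\), so this \(x\)-part is orthogonal to \(u^i\) for all \(i\in I\). By (3), one inequality serves at most \(\binom{d-1}{q}\) sets \(I\). □

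## 4. Redundant formulations with integer codes

This section proves our main result.

**Theorem 3.** *For fixed \(d\), every finite family of polytopes in \(\mathbb R^d\) satisfies*

\[
\operatorname{rmc}_{\mathbb Z}(\mathcal P)=O\big(N\,\nu^{\lfloor d/2\rfloor+2\sqrt d+7}\big).
\]

*The bound is achieved by a formulation with \(\lceil\log N\rceil+O(\nu)\) integer variables, each of absolute value \(O(\nu)\).*

We start from a binary encoding of the simplices. We then add the points of \(V\), with codes that surround the midpoints between the binary codes. The new codes create unwanted facets of their own, so we repeat the operation with a sample of \(V\), then with a smaller sample, and so on. About \(\sqrt d/2\) rounds give the stated bound.

### 4.1. The construction

It is convenient to give a polytope all the integer points of another polytope as its codes.

**Definition 3 (Separated system).** A *system* is a finite list of pairs \((P_\alpha,L_\alpha)\), where \(P_\alpha\subseteq\mathbb R^d\) is a polytope and \(L_\alpha\subseteq\mathbb R^\kappa\) is a polytope with integral vertices. A point is *mixed* if it can be written as a convex combination \(\sum_\alpha\lambda_\alpha y^\alpha\), with \(y^\alpha\in L_\alpha\) and at least two positive weights. The system is *separated* if no integer point is mixed.

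A convex combination of points of \(\operatorname{conv}(\bigcup_\alpha L_\alpha)\) is mixed whenever it puts positive weight on a mixed point.

**Lemma 1.** *If a system is separated and \(\bigcup_\alpha P_\alpha=S\), then \(\operatorname{conv}(\bigcup_\alpha P_\alpha\times L_\alpha)\) is a redundant embedding formulation of \(\mathcal P\).*

*Proof.* Take one copy of \(P_\alpha\) for each integer point of \(L_\alpha\), with that point as its code. The codes are distinct, since a point of two sets \(L_\alpha\) is mixed. Each point \((x,y)\) of the convex hull is a convex combination of one point from each \(P_\alpha\times L_\alpha\). If \(y\) is integral, only one weight is positive. □

Fix sets \(V=V_1\supseteq V_2\supseteq\dots\supseteq V_t\) with \(|V_t|\ge2\). We choose them in Section 4.3. We build a system in levels \(0,\dots,t\), together with auxiliary polytopes \(D_0,\dots,D_t\).

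*Level 0.* Let \(k=\lceil\log N\rceil\). Index the simplices as \(\{S^a:a\in\{0,1\}^k\}\), with repetitions if needed. The pairs of level 0 are \((S^a,\{a\})\). Let

\[
D_0=\operatorname{conv}\{a+a':a,a'\in\{0,1\}^k,\ a\ne a'\}.
\]

*Level \(j\in[t]\).* In \(\mathbb R^{V_j}\) define

\[
\begin{aligned}
E_j&=\operatorname{conv}\{e^u+e^{u'}:u\ne u'\},\\
K_j&=\{z:z\ge-\mathbf 1,\ \mathbf 1\cdot z=-1\}=\operatorname{conv}\{(|V_j|-1)e^u-\mathbf 1:u\in V_j\}.
\end{aligned}
\]

Note that \(-e^u\in K_j\) for all \(u\in V_j\). Append two blocks of variables \(z^{j,+},z^{j,-}\in\mathbb R^{V_j}\). Every earlier code set is extended by zeros, which we omit from the notation. For each \(u\in V_j\), add the pairs \((\{u\},L^+_{j,u})\) and \((\{u\},L^-_{j,u})\), where

\[
L^+_{j,u}=D_{j-1}\times\{e^u\}\times K_j,\qquad L^-_{j,u}=\{0\}\times K_j\times\{e^u\}. \tag{4}
\]

The three factors correspond to all earlier code variables, to \(z^{j,+}\) and to \(z^{j,-}\). Finally, let \(D_j=\operatorname{conv}(D_j^+\cup D_j^-)\), where

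\[
D_j^+=2D_{j-1}\times E_j\times2K_j,\qquad D_j^-=\{0\}\times2K_j\times E_j. \tag{5}
\]

Equivalently,

\[
D_j^\pm=\operatorname{conv}\bigcup_{u\ne u'}\big(L^\pm_{j,u}+L^\pm_{j,u'}\big). \tag{6}
\]

All these polytopes have integral vertices. The linear form \(g_j=\mathbf 1\cdot z^{j,+}\) equals \(\pm1\) on \(L^\pm_{j,u}\) and \(0\) on the code sets of earlier levels.

**Lemma 2.** *For each \(j\), the system formed by levels \(0,\dots,j\) is separated, and every point of \(\frac12D_j\) is mixed for it.*

*Proof.* The second statement follows from the definition of \(D_0\) and from (6). We prove the first by induction. It holds for \(j=0\) because the codes are distinct vertices of a cube.

Let \(j\ge1\), and write an integer point \((w,z^{j,+},z^{j,-})\) as a convex combination as in Definition 3. Let \(s_\pm\) be the total weight on the sets \(L^\pm_{j,u}\). Then \(g_j=s_+-s_-\) is an integer in \([-1,1]\).

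If \(g_j=1\), then \(s_+=1\) and \(z^{j,+}\) is the vector of weights. It is integral, so only one weight is positive. If \(g_j=-1\), the same argument applies to \(z^{j,-}\).

If \(g_j=0\), then \(s_+=s_-=:s\), and (4) gives

\[
w=2s\,w'+(1-2s)\,w'' .
\]

Here \(w'\in\frac12D_{j-1}\), and \(w''\) is in the convex hull of the earlier code sets. If \(s>0\), the integer point \(w\) is mixed for levels \(0,\dots,j-1\), which is impossible. Hence \(s=0\), and the induction hypothesis leaves only one positive weight. □

Let \(Q\) be the redundant embedding formulation that Lemma 1 gives for the whole system. For \(v\in V_{j+1}\) and \(w\in D_j\), the points \((v,w,e^v,-e^v)\) and \((v,0,-e^v,e^v)\) belong to \(Q\). Averaging them gives the property for which the construction was designed:

\[
V_{j+1}\times\tfrac12D_j\subseteq Q\qquad\text{for }j=0,\dots,t-1. \tag{7}
\]

### 4.2. The facets

We will show that a facet of \(Q\) is determined by a few indices and by the way some parallel hyperplanes cut the sets \(V_j\). By (7), these hyperplanes can only cut off points that lie beyond the next sample.

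**Definition 4 (Profile).** Consider a vector \(c\in\mathbb R^d\) and real *thresholds* \(\tau_0,\tau_1^\pm,\dots,\tau_t^\pm\). We assign \(\tau_j^\pm\) to level \(j\) and \(\tau_0\) to level 1. These data are *admissible* if each threshold \(\tau\) of a level \(j<t\) satisfies

\[
\tau\ge\max_{v\in V_{j+1}}c\cdot v .
\]

Their *profile* lists \(\operatorname{sign}(c\cdot u-\tau)\) for every level \(j\), every threshold \(\tau\) of that level and every \(u\in V_j\). Let \(\Phi\) be the number of profiles of admissible data.

**Proposition 2.** *We have*

\[
\operatorname{size}(Q)\le2k+(2^{k+d+1}+1)\,48^t\,\Phi\prod_{j=1}^t|V_j|^4 .
\]

*Proof.* Let \(F\) be a facet, and fix an inequality \(c\cdot x+b\cdot y\le\delta\) that defines it. Write \(b=(b^0,b^{1,+},b^{1,-},\dots,b^{t,-})\) and abbreviate \(\sigma_X(b)\) to \(\sigma(X)\). Call a pair \((P_\alpha,L_\alpha)\) *active* if \(P_\alpha\times L_\alpha\) meets \(F\). Then

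\[
F=\operatorname{conv}\bigcup_{\alpha\text{ active}}P_\alpha^c\times L_\alpha^b. \tag{8}
\]

From (7) we get

\[
\delta\ge\max_{v\in V_{j+1}}c\cdot v+\tfrac12\sigma(D_j)\qquad\text{for }j=0,\dots,t-1. \tag{9}
\]

We use the following fact twice. If an affine function \(\varphi\) vanishes on \(F\) but not on all of \(Q\), then \(F=Q\cap\{\varphi=0\}\) and \(\varphi\) does not take both signs on \(Q\).

*Step 1: level 0.* Let \(a\) maximize \(b^0\) over \(\{0,1\}^k\), and let \(\mu=\min_l|b^0_l|\). Then \(\sigma(D_0)=2b^0\cdot a-\mu\). Since \(S\subseteq\operatorname{conv}(V_1)\), inequality (9) shows that

\[
(S^{a'},\{a'\})\text{ can be active only if }\ b^0\cdot a'\ge b^0\cdot a-\mu/2. \tag{10}
\]

Suppose first that \(|b^0_l|>\mu\) for some \(l\in[k]\). Consider the linear form

\[
\psi(y)=y_l-a_l\sum_{j=1}^tg_j(y).
\]

By (10), \(\psi=a_l\) on the active codes of level 0. Also \(\psi=2a_l\) on \(D_0^b\). If \(\psi=2a_l\) on \(D_{j-1}^b\), then (4) gives \(\psi=a_l\) on every \((L^\pm_{j,u})^b\), and (6) gives \(\psi=2a_l\) on \(D_j^b\). By induction and (8), \(\psi=a_l\) on \(F\). The form \(\psi\) is not constant on the codes of level 0, so \(F=Q\cap\{\psi=a_l\}\). There are at most \(2k\) such facets.

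From now on assume that \(|b^0_l|=\mu\) for all \(l\). Put \(\tau_0=\delta-\frac12\sigma(D_0)\). By (9), \(\tau_0\ge\max_{v\in V}c\cdot v\). There are two cases.

- If \(\mu>0\), then \(a\) determines \(D_0^b\). By (10), no pair of level 0 other than \((S^a,\{a\})\) is active. We record \(a\) and the possibly empty face of \(S^a\) that contributes to \(F\). This gives at most \(2^{k+d+1}\) possibilities.
- If \(\mu=0\), then \(D_0^b=D_0\) and \(\tau_0=\delta\). Each simplex contributes its intersection with \(C\cap\{c\cdot x=\tau_0\}\). This possibly empty face of \(C\) is determined by the signs of \(c\cdot v-\tau_0\) for \(v\in V\). We only record that \(\mu=0\).

*Step 2: one block.* Fix \(j\in[t]\) and a sign. Write \(z\), \(b'\) and \(L_u\) for the corresponding \(z^{j,\pm}\), \(b^{j,\pm}\) and \(L^\pm_{j,u}\). Let \(p\in V_j\) maximize \(b'_u\), and let \(\beta=\max_{u\ne p}b'_u\). By (4), \(\sigma(L_u)=b'_u+\rho\) for a number \(\rho\) that does not depend on \(u\). Define the threshold of this block by

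\[
\tau=\tau_j^\pm:=\delta-\rho-\beta .
\]

By (6), \(\frac12\sigma(D_j)\ge\rho+(b'_p+\beta)/2\ge\rho+\beta\). For \(j<t\), inequality (9) then gives \(\tau\ge\max_{v\in V_{j+1}}c\cdot v\). So \(c\) and the thresholds are admissible.

Validity of the inequality on \(\{u\}\times L_u\) says that \(\beta-b'_u\ge c\cdot u-\tau\), with equality exactly when this pair is active. Hence

\[
\beta-b'_u\ge\max\{0,\ c\cdot u-\tau\}\qquad\text{for all }u\ne p. \tag{11}
\]

Call \(u\ne p\) *loose* if (11) is strict. A loose index has an inactive pair and satisfies \(b'_u<\beta\).

We claim that at most one index is loose. Suppose that \(u\ne u'\) are both loose. Then \(z_u=z_{u'}=-1\) on \(K_j^{b'}\), and \(z_u=z_{u'}=0\) on \(E_j^{b'}\). By (4), the equation \(z_u=z_{u'}\) holds on \(L_\alpha^b\) for all active pairs of level \(j\). By (5), it also holds on \(D_j^b\). It passes to later levels by induction, because their coordinates in this block are inherited from \(D_j^b\) or are zero. It is trivial on earlier levels. Thus \(z_u-z_{u'}\) vanishes on \(F\). But it equals \(1\) on \(L_u\) and \(-1\) on \(L_{u'}\), which is impossible. This proves the claim.

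For each \(u\ne p\) that is not loose, (11) is an equality. Therefore

\[
(\{u\},L_u)\text{ is active}\iff c\cdot u\ge\tau,\qquad\qquad b'_u=\beta\iff c\cdot u\le\tau .
\]

We record \(p\), the loose index if there is one, whether \((\{p\},L_p)\) is active, and whether \(b'_p=\beta\). This gives at most \(4|V_j|^2\) possibilities. Together with the profile, they determine the active pairs of this level and sign. They also determine \(\{u:b'_u=\beta\}\) and the set of maximizers of \(b'\), and hence the faces \(E_j^{b'}\) and \(K_j^{b'}\).

*Step 3: recovering the facet.* For each \(j\in[t]\), record the sign of \(\sigma(D_j^+)-\sigma(D_j^-)\). With the two blocks, level \(j\) now has at most \(3(4|V_j|^2)^2=48|V_j|^4\) possible records.

Starting from \(D_0^b\), equations (4) and (5) recover all the faces \((L^\pm_{j,u})^b\) and \(D_j^b\) from the records and the profile. Steps 1 and 2 give the contribution of level 0 and the active pairs of the other levels. By (8), the records and the profile determine \(F\). □

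### 4.3. Choosing the samples

We use two standard facts about fixed dimension. First, \(m\) linear hyperplanes in \(\mathbb R^D\) determine \(O(m^{D-1})\) sign vectors. Second, a polytope of dimension at most \(d\) with \(m\) facets has a triangulation with \(O(m^{\lfloor d/2\rfloor})\) faces. One can take the barycentric subdivision, since the upper bound theorem extends to chains of faces [2, 14].

**Lemma 3.** *For fixed \(d\) and \(t\), the sets \(V_j\) can be chosen so that \(|V_j|=\lceil\nu^{(t-j+1)/t}\rceil\) and*

\[
\Phi=O\big(r^{\,t\lfloor d/2\rfloor+\lceil d/2\rceil+2t}\big)\qquad\text{for some } r=O(\nu^{1/t}\log\nu).
\]

*Proof.* Choose \(V_{j+1}\) uniformly among the subsets of \(V_j\) of the required size. It misses a given set of at least \(r\) points of \(V_j\) with probability at most \(\exp(-r/(2\nu^{1/t}))\). Open halfspaces cut out \(O(\nu^{d+1})\) subsets of \(V_j\). By the union bound, there are \(r=O(\nu^{1/t}\log\nu)\) with \(r\ge|V_t|\) and a choice of the sets such that, for all \(j<t\),

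\[
\text{an open halfspace that misses }V_{j+1}\text{ contains at most }r\text{ points of }V_j. \tag{12}
\]

For \(j=t,t-1,\dots,1\) we construct successively finer partitions \(\Sigma_j\) of \(\mathbb R^d\). The partition \(\Sigma_j\) consists of \(O(r^{(t-j)\lfloor d/2\rfloor})\) relatively open simplicial cones. Each \(\Gamma\in\Sigma_j\) has a set \(X_\Gamma\subseteq V_j\) of at most \(dr+1\) points, with the following properties.

1. For every \(c\in\Gamma\), some point of \(X_\Gamma\) maximizes \(c\) over \(V_j\).
2. If \(j<t\), there is \(v_\Gamma\in X_\Gamma\cap V_{j+1}\) such that, for each \(u\in V_j\setminus X_\Gamma\), the sign of \(c\cdot(u-v_\Gamma)\) is constant and non-positive on \(\Gamma\).

For \(\Sigma_t\), partition \(\mathbb R^d\) by the signs of the coordinates and take \(X_\Gamma=V_t\). Given \(\Gamma\in\Sigma_{j+1}\), consider the pointed cone

\[
\{(c,\eta):c\in\overline\Gamma,\ \eta\ge c\cdot v\ \ \forall v\in X_\Gamma\}.
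\]

It is the cone over a polytope of dimension at most \(d\) with \(O(r)\) facets. Triangulate this polytope with \(O(r^{\lfloor d/2\rfloor})\) faces. Project onto \(c\) the resulting cones that lie in the graph of \(\max_{v\in X_\Gamma}c\cdot v\). This partitions \(\Gamma\) into \(O(r^{\lfloor d/2\rfloor})\) relatively open simplicial cones \(\Gamma'\), which we put in \(\Sigma_j\).

On each \(\Gamma'\) a single point \(v_{\Gamma'}\) maximizes \(c\) over \(X_\Gamma\), and hence over \(V_{j+1}\). By continuity, the same is true for the at most \(d\) generators \(c^i\) of \(\Gamma'\). Let \(X_{\Gamma'}\) consist of \(v_{\Gamma'}\) and all \(u\in V_j\) with \(c^i\cdot u>c^i\cdot v_{\Gamma'}\) for some \(i\). By (12), \(|X_{\Gamma'}|\le dr+1\). Every \(c\in\Gamma'\) is a combination of the \(c^i\) with strictly positive coefficients, so both properties follow.

Now restrict \(c\) to one cone of \(\Sigma_1\). This fixes the cone \(\Gamma\in\Sigma_j\) that contains \(c\), for every \(j\). Let \(\tau\) be an admissible threshold of a level \(j<t\). For \(u\in V_j\setminus X_\Gamma\) we have

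\[
c\cdot u\le c\cdot v_\Gamma\le\tau ,
\]

and \(\Gamma\) determines whether the first inequality is strict. So the signs of \(c\cdot u-\tau\) on \(V_j\) are determined by those on \(X_\Gamma\). This is trivially true for \(j=t\) as well.

The profile is therefore determined by a sign vector of \(O(r)\) linear hyperplanes in the \((d+2t+1)\)-dimensional space of \(c\) and the thresholds. Summing over \(\Sigma_1\) gives \(\Phi=O(r^{(t-1)\lfloor d/2\rfloor}\,r^{d+2t})\), as claimed. □

*Proof of Theorem 3.* Take \(t=\lceil\sqrt d/2\rceil\) and the sets from Lemma 3. We have \(2^k<2N\) and \(\prod_j|V_j|^4=O(\nu^{2t+2})\). By Proposition 2, the size of \(Q\) is at most a constant times

\[
N\,\nu^{\lfloor d/2\rfloor+\lceil d/2\rceil/t+2t+4}\,(\log\nu)^{O(1)}.
\]

Since \(\lceil d/2\rceil/t\le\sqrt d+\frac12\) and \(2t<\sqrt d+2\), the exponent of \(\nu\) is less than \(\lfloor d/2\rfloor+2\sqrt d+\frac{13}2\). The remaining factor \(\nu^{1/2}\) in the statement absorbs the logarithms.

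The number of integer variables is \(k+2\sum_j|V_j|\le k+2t\nu\). By (4) and (5), their absolute values are at most \(2^t\nu\). □

## 5. Redundant formulations with 0-1 codes

Property (7) relies on codes on both sides of the hyperplane \(g_{j+1}=0\). With 0-1 variables, the codes that surround the midpoint of two codes must lie in the smallest face of the cube containing those two. We achieve this by assigning redundant points according to the Hamming weight modulo \(d+2\). The cancellation argument below is of the kind used for Gomory's group problem [5].

**Theorem 4.** *For fixed \(d\), every finite family of polytopes in \(\mathbb R^d\) satisfies*

\[
\operatorname{rmc}(\mathcal P)\le N(\nu\log N)^{O(1)} .
\]

*The bound is achieved with \(\log N+O(1+\log\log N)+\nu^{d+1}\) binary variables.*

*Proof.* Let \(S^1,\dots,S^N\) be the simplices, and let \(p=d+2\) and \(m=\nu^{d+1}\). List all tuples \((v_{s,1},\dots,v_{s,d+1})\in V^{d+1}\) for \(s\in[m]\), and let \(T_s\) be their convex hulls. By Carathéodory's theorem the \(T_s\) cover \(C\).

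Let \(k\) be the least positive integer with \(2^{k-p+1}\ge N(k+1)^{4p}\). Then \(k=\log N+O(1+\log\log N)\). At least \(2^{k-p+1}\) vectors of \(\{0,1\}^k\) have weight divisible by \(p\), and a Hamming ball of radius \(4p\) has at most \((k+1)^{4p}\) points. So we can greedily choose such vectors \(h^1,\dots,h^N\) at pairwise distance greater than \(4p\).

We use codes \((y,u)\in\{0,1\}^k\times\{0,1\}^m\). For each \(s\in[m]\), include:

- each non-empty \(S^i\cap T_s\), with code \((h^i,e^s)\);
- for each \(\rho\in[d+1]\) and each \(y\) of weight \(\rho\) modulo \(p\), the point \(v_{s,\rho}\), with code \((y,e^s)\).

The codes are distinct, the union is \(S\), and each member has \(O(1)\) vertices. Let \(Q\) be the embedding formulation of this family. Since \(\mathbf 1\cdot u=1\) on \(Q\), every valid inequality can be written as \(c\cdot x+b\cdot y\le w\cdot u\). The valid triples \((c,b,w)\) form a cone \(W\), defined by

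\[
w_s\ge c\cdot x+b\cdot y\qquad\text{for each vertex }x\text{ of a member with code }(y,e^s). \tag{13}
\]

It suffices to find a small generating set of \(W\).

*Covering the vectors \(b\).* For \(a\in\{0,1\}^k\), put \(\xi_l=(2a_l-1)b_l\) and \(A_\varepsilon=\{l:a_l=\varepsilon\}\) for \(\varepsilon\in\{0,1\}\). Then

\[
b\cdot y=b\cdot a-\operatorname{cost}(y),\qquad\text{where }\operatorname{cost}(y)=\sum_{l:\,y_l\ne a_l}\xi_l .
\]

For each \(\varepsilon\), choose an ordered list \(R_\varepsilon\) of \(\min\{p,|A_\varepsilon|\}\) distinct elements of \(A_\varepsilon\). Let \(\Gamma\) be the cone of triples for which \(\xi\) is non-negative and non-decreasing along each list, and each \(\xi_l\) with \(l\in A_\varepsilon\setminus R_\varepsilon\) is at least the last value on \(R_\varepsilon\). There are at most \(2^k(k+1)^{2p}\) such cones, and they cover all triples.

*Reducing (13) on \(\Gamma\).* At most one \(h^i\) is within distance \(2p\) of \(a\). Let \(R\) consist of \(R_0\), \(R_1\) and, if this \(h^i\) exists, the coordinates where it differs from \(a\). Then \(|R|\le4p\). We claim that on \(\Gamma\) we only need those constraints (13) in which \(y\) agrees with \(a\) outside \(R\).

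First let \(y\) belong to a point \(v_{s,\rho}\), and let it differ from \(a\) in \(f_\varepsilon\) coordinates of \(A_\varepsilon\). Suppose \(f_0\ge f_1\); the other case is symmetric. Flip in \(a\) the first \((f_0-f_1)\bmod p\) entries of \(R_0\). The resulting vector has the same residue as \(y\) and no larger cost, so its constraint implies that of \(y\).

Next let \(h^i\) be at distance greater than \(2p\) from \(a\). It differs from \(a\) in at least \(p\) coordinates of some \(A_\varepsilon\). Flipping the first \(0,1,\dots,p-1\) entries of \(R_\varepsilon\) produces every residue at cost at most \(\operatorname{cost}(h^i)\). Since \(S^i\cap T_s\) lies in the convex hull of the points \(v_{s,\rho}\), their constraints imply those of \(S^i\cap T_s\). This proves the claim.

*Counting generators.* Replace \(w_s\) by \(w'_s=w_s-b\cdot a\). For \(l\notin R\), replace \(\xi_l\) by its excess over the last value of the corresponding list. By the claim, \(W\cap\Gamma\) becomes the product of a non-negative orthant of dimension \(k-|R|\) and a cone

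\[
\{(\phi,w'):\phi\in\Gamma',\ \ w'_s\ge F_s(\phi)\ \ \forall s\in[m]\}. \tag{14}
\]

Here \(\phi=(c,\xi_R)\) has at most \(d+4p\) coordinates, \(\Gamma'\) is defined by \(O(1)\) inequalities, and each \(F_s\) is a maximum of \(O(1)\) linear forms.

In the space of \(\phi\), take the coordinate hyperplanes, the hyperplanes defining \(\Gamma'\), and those on which two distinct forms of the same \(F_s\) agree. These \(O(m)\) hyperplanes divide \(\Gamma'\) into pointed cones on which every \(F_s\) is linear. The cones have \(O(m^{d+4p})\) extreme rays in total. Thus (14) is generated by the \(m\) unit vectors of \(w'\) and one vector \((\phi,F_1(\phi),\dots,F_m(\phi))\) for each of these rays.

Summing over all \(\Gamma\), the cone \(W\) has a generating set of size

\[
2^k(k+1)^{2p}\big(k+O(m^{d+4p})\big)\le N(\nu\log N)^{O(1)}.\qquad\square
\]

## 6. Concave piecewise linear functions

Hulls with few vertices arise naturally in concave minimization. Let \(B\subseteq\mathbb R^q\) be a full-dimensional box, and let \(f=\min_{i\in[n]}f_i\) with affine \(f_i\) and \(n\ge2\). Assume that each \(f_i\) is the unique minimizer at some interior point \(x^i\) of \(B\). Fix a number \(U\) larger than all values of the \(f_i\) on \(B\). The truncated epigraph of \(f\) is

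\[
S_f=\bigcup_{i=1}^nP^i,\qquad P^i=\{(x,z):x\in B,\ f_i(x)\le z\le U\}.
\]

**Corollary 1.** *For fixed \(q\), the following statements hold.*

1. *\(S_f\) has an ideal non-extended formulation of size \(O(n)\) with \(\log n+O(1)\) integer variables.*
2. *\(S_f\) has an ideal non-extended formulation of size \(n(\log 2n)^{O(1)}\) with \((1+o(1))\log n\) binary variables.*
3. *Every non-extended formulation of \(S_f\), ideal or not, has size at least \(n\) and at least \(\log n\) integer variables.*
4. *If for each \(l\in[q]\) the slopes \(\partial_lf_i\) are pairwise distinct, then the unary embedding formulation has size at least \(n^q\).*

*Proof.* Each \(P^i\) has \(2^{q+1}\) vertices, so \(N=O(n)\). By concavity, \(\operatorname{conv}(S_f)\) is the convex hull of the points \((v,f(v))\) and \((v,U)\) for \(v\in\operatorname{ext}(B)\). Hence \(\nu\le2^{q+1}\), and the first two statements follow from Theorems 3 and 4.

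For the third statement, note that countably many fibers cover \(S_f\). Some fiber is therefore full-dimensional, so the equations of the formulation do not involve \((x,z)\). Likewise, for each \(i\) some fiber contains a relatively open part of the graph of \(f\) on which \(f=f_i\). A point of this part lies on the boundary of the fiber. So an inequality with a non-zero \((x,z)\)-part is tight there, and this part must be normal to the graph of \(f_i\). The \(f_i\) have distinct gradients, which gives \(n\) different inequalities.

Moreover, the midpoint of any two of the points \((x^i,f(x^i))\) lies strictly below the graph of \(f\). Their integer vectors must therefore be distinct modulo two, which requires at least \(\log n\) integer variables.

For the last statement, take any \((i_1,\dots,i_q)\in[n]^q\) and let \(c=(\partial_1f_{i_1},\dots,\partial_qf_{i_q},-1)\). The face \((P^{i_l})^c\) contains an edge with direction \((e^l,\partial_lf_{i_l})\). These \(q\) directions are linearly independent, so \(c\) is a facet normal of \(\sum_iP^i\). The result follows from Proposition 1. □

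## 7. Relations between complexity measures and future work

The table summarizes the worst-case bounds for fixed \(d\ge3\).

| Measure | All families | Families with bounded \(\nu\) |
|---|---|---|
| \(\operatorname{mc}\), \(\operatorname{mc}_{\mathbb Z}\) | \(\Theta(N^{d-1})\) | \(\Theta(N^{d-1})\) |
| \(\operatorname{rmc}\) | \(\Omega(N^{\lfloor d/2\rfloor})\) and \(O(N^{d-1})\) | \(\Omega(N)\) and \(N(\log N)^{O(1)}\) |
| \(\operatorname{rmc}_{\mathbb Z}\) | \(\Omega(N^{\lfloor d/2\rfloor})\) and \(O(N^{\lfloor d/2\rfloor+2\sqrt d+8})\) | \(\Theta(N)\) |

These bounds also relate the embedding complexities to the hull complexity \(\operatorname{hc}(\mathcal P)=\operatorname{size}(C)\) of [16]. In fixed dimension \(\nu\) is polynomial in \(\operatorname{hc}(\mathcal P)\), so

\[
\operatorname{rmc}_{\mathbb Z}(\mathcal P)\le N\cdot\operatorname{hc}(\mathcal P)^{O(1)},\qquad \operatorname{rmc}(\mathcal P)\le N\cdot(\operatorname{hc}(\mathcal P)\log N)^{O(1)}.
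\]

By Theorem 1, no bound of either form holds for \(\operatorname{mc}\) when \(d\ge3\).

Several questions remain open. We do not know whether the term \(2\sqrt d\) in Theorem 3 can be replaced by a constant, or whether the exponent \(d/2+o(d)\) can be reached with 0-1 variables. For small \(d\) and hulls with many vertices, our bounds do not improve on the Cayley embedding. For instance, the worst case for \(d=3\) remains between \(N\) and \(N^2\). The family in Theorem 1 consists of a few large polygons, and it would be interesting to obtain the same bound for a family of simplices. Finally, our constants grow quickly with \(d\), and we make no claim about computational performance.
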